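\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}
\newcommand{\G}{\bm{G}}
\newcommand{\tG}{\widetilde{\bm{G}}}
\newcommand{\B}{\boldsymbol{\mathcal{B}}}
\newcommand{\tPhi}{\widetilde{\Phi}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\CN}{\bm{C}_{\bm{N}}}
\newcommand{\CNi}{\bm{C}_{\bm{N}}^{-1}}
\newcommand{\ys}{\bm{y}^*}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Epost}{\mathcal{E}_{\textup{post}}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the A Priori Error Bound for Neural Operator Accelerated Bayesian Inverse Problems}
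\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Cao, O'Leary-Roseberry, Jha, Oden, and Ghattas that bounds the Kullback--Leibler divergence between a surrogate posterior and the true posterior by the $L^p$ error of the surrogate, $2\le p\le\infty$. Its proof, like those of related stability results, splits the divergence into an evidence term and a likelihood term and estimates each in absolute value. We observe that the two contributions have opposite signs at every parameter value, and we keep them together. The theorem then follows from $\ln x\le x-1$, the Cauchy--Schwarz inequality, and the fact that two numbers in $[0,1]$ differ by at most one. The argument covers all $p$ at once and removes one of the two summands in the original constant. A two-point example shows that the remaining constant is optimal. As a supplement, we obtain a bound that is quadratic in the surrogate error, also with an optimal constant.
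\end{abstract}
\end{frontmatter}

\tableofcontents

\section{Introduction}

In a Bayesian inverse problem, noisy observations of a physical system turn a \textit{prior distribution} of an unknown parameter into a \textit{posterior distribution}. When the system is described by a partial differential equation, every likelihood evaluation requires a numerical solve. It is therefore common to replace the parameter-to-state map by an inexpensive \textit{surrogate}, such as a neural operator. The surrogate is trained to be accurate on average over the prior, and one needs to know what this accuracy implies for the posterior.

Cao et al.~\cite[Theorem~1]{Cao} answered this question for additive Gaussian noise. They bounded the posterior error $\Epost$, measured by the Kullback--Leibler (KL) divergence, in terms of the surrogate error $\Err$:
\begin{equation}\label{eq:original}
  \Epost\le c_1\bigl(c_2(1)+c_3(p)\bigr)c_L\norm{\Err}_{L^p}\,,\qquad p\in[2,\infty]\,.
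\end{equation}
The constants are explicit and are recalled in Section~\ref{sec:main}. The two summands come from two separate estimates, one for the ratio of the normalization constants and one for the ratio of the likelihoods.

In this work, we prove \eqref{eq:original} with one estimate in place of these two. Where the surrogate overestimates the likelihood, it raises the likelihood term and lowers the normalization term. Where it underestimates the likelihood, it does the opposite. If no absolute values are taken, the two terms combine into the integral of a function bounded by one over the interval between the two negative log-likelihoods. The length of that interval is the required bound. This gives \eqref{eq:original} without the summand $c_3(p)$.

\subsection{Related works}

The stability of posteriors under approximation of the forward model was studied by Stuart~\cite{Stuart} in the Hellinger distance and by Marzouk and Xiu~\cite{MarzoukXiu} in the KL divergence.

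Apart from~\cite{Cao}, the closest work is that of Sprungk~\cite[Theorem~11 and Remark~4]{Sprungk}, which contains the shortest earlier argument that we know for a bound of this type. For nonnegative potentials $\Phi,\tPhi$ with normalization constants $Z,\tZ$, it bounds the divergence by $2\norm{\Phi-\tPhi}_{L^1}/\min(Z,\tZ)$ and passes to the forward map by the Cauchy--Schwarz inequality. That proof also estimates two terms separately, and its factor $2/\min(Z,\tZ)$ is at least $c_2(1)+c_3(p)$, so it does not in general recover \eqref{eq:original}. Cvetkovi\'c et al.~\cite{CLBV} applied Sprungk's bound to model error. Cvetkovi\'c and Lie~\cite[Section~5]{CL} gave bounds that keep the ratio of the normalization constants explicit.

We take the difference-of-squares estimate for $\Phi-\tPhi$ from~\cite{Cao,Sprungk}. The tangent-line bound for the logarithm also appears in~\cite{Cao}, after an absolute value has been taken. Without the absolute value, it gives the standard comparison of the KL divergence with its extension to unnormalized densities, known as the $I$-divergence; see Csisz\'ar~\cite{Csiszar} and Minka~\cite{Minka} for this extension. Our contribution is to notice that this comparison and a pointwise bound prove the whole theorem, with the best constant.

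Regarding the supplementary result, it is known that the KL divergence can converge at twice the rate of the surrogate error; see Yan and Zhang~\cite{YanZhang}. Related first- and second-moment bounds appear in Baptista et al.~\cite[Section~6]{BHH}. We claim no novelty for the quadratic rate itself. The point of Proposition~\ref{prop:quadratic} is its explicit and optimal constant.

\subsection{Layout of the paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the theorem, proves it in full, and compares the proof with the earlier ones. The later material is not used in that proof. Section~\ref{sec:quadratic} derives the quadratic bound from a scalar inequality verified in the appendix, Section~\ref{sec:example} shows that both bounds are sharp, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting of~\cite{Cao} in abbreviated notation.

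\subsection{Forward operators and surrogates}

Let $\mathcal{M}$ and $\mathcal{U}$ be separable real Hilbert spaces, and let the prior $\nu_M$ be a Borel probability measure on $\mathcal{M}$. All expectations $\E$ and all $L^p$ norms are taken with respect to $\nu_M$, and $\R^{n_y}$ carries the Euclidean norm $\norm{\cdot}_2$. Since $\nu_M$ is a probability measure, $\norm{\cdot}_{L^p}$ is nondecreasing in $p$.

Let $\F:\mathcal{M}\to\mathcal{U}$ be the forward operator, $\tF:\mathcal{M}\to\mathcal{U}$ its surrogate, and $\B:\mathcal{U}\to\R^{n_y}$ the observation operator. All three are measurable and may be nonlinear. We write
\[
  \Err\coloneqq\F-\tF\,,\qquad \G\coloneqq\B\circ\F\,,\qquad \tG\coloneqq\B\circ\tF\,.
\]

\subsection{Posterior distributions and the posterior error}

Fix data $\ys\in\R^{n_y}$. Let the additive noise have distribution $\mathcal{N}(\bm{0},\CN)$ with $\CN$ symmetric positive definite, and put $\norm{\bm{v}}_{\CNi}^2=\bm{v}^T\CNi\bm{v}$. The \textit{potentials} and their normalization constants are
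\[
  \Phi\coloneqq\tfrac12\norm{\ys-\G}^2_{\CNi}\,,\qquad
  \tPhi\coloneqq\tfrac12\norm{\ys-\tG}^2_{\CNi}\,,\qquad
  Z\coloneqq\E\bigl[e^{-\Phi}\bigr]\,,\qquad
  \tZ\coloneqq\E\bigl[e^{-\tPhi}\bigr]\,.
\]
The potentials are finite and nonnegative, so $Z,\tZ\in(0,1]$. The prefactor of the Gaussian density cancels in Bayes' rule, and the true and surrogate posteriors are
\[
  \dd\mu=Z^{-1}e^{-\Phi}\dd\nu_M\,,\qquad \dd\tmu=\tZ^{-1}e^{-\tPhi}\dd\nu_M\,.
\]
Both densities are positive, so $\mu$, $\tmu$, and $\nu_M$ are mutually absolutely continuous, with $\dd\tmu/\dd\mu=(Z/\tZ)e^{\Phi-\tPhi}$. The \textit{posterior error} is
\begin{equation}\label{eq:KL}
  \Epost\coloneqq D_{KL}(\tmu\,\|\,\mu)=\int_{\mathcal{M}}\Bigl(\ln\frac{Z}{\tZ}+\Phi-\tPhi\Bigr)\dd\tmu\,.
\end{equation}

\section{Propagation of surrogate errors to the posterior}\label{sec:main}

We now state the bound with the constants of~\cite{Cao}, prove it, and describe which steps of the earlier proofs are avoided.

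\subsection{The a priori bound and its proof}

\begin{theorem}[Posterior error of a surrogate]\label{thm:main}
Let $p\in[2,\infty]$ and $\F,\tF\in L^p(\mathcal{M},\nu_M;\mathcal{U})$. Suppose that, for some $c_B,c_L>0$,
\begin{equation}\label{eq:hyp}
  \norm{\G}_2\le c_B\norm{\F}_{\mathcal{U}}\,,\qquad
  \norm{\G-\tG}_2\le c_L\norm{\Err}_{\mathcal{U}}\qquad\nu_M\text{-a.e.}
\end{equation}
Let $q=p/(p-2)$, read as $\infty$ for $p=2$ and as $1$ for $p=\infty$, and define
\[
  c_1=\tfrac12\bigl\lVert\CNi(\G+\tG-2\ys)\bigr\rVert_{L^p}\,,\qquad
  c_2(r)=\bigl\lVert e^{-\tPhi}\bigr\rVert_{L^r}^{-1}\,,\qquad
  c_3(p)=\frac{c_2(1)}{c_2(q)}\,.
\]
Then these constants are finite, $c_3(p)\in[1,c_2(1)]$, and
\begin{equation}\label{eq:main}
  \Epost\le c_1\,c_2(1)\,c_L\norm{\Err}_{L^p}\,.
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:hyp}, $\G$ and $\G-\tG$ belong to $L^p$, so $c_1<\infty$. The claims about $c_2$ and $c_3$ follow from $0<\tZ=c_2(1)^{-1}\le\norm{e^{-\tPhi}}_{L^r}\le1$ for $r\in[1,\infty]$.

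We have $\Phi-\tPhi=\frac12(\G-\tG)^T\CNi(\G+\tG-2\ys)$. The Cauchy--Schwarz inequality, \eqref{eq:hyp}, and $\norm{\cdot}_{L^2}\le\norm{\cdot}_{L^p}$ therefore give
\begin{equation}\label{eq:CS}
  \E|\Phi-\tPhi|\le c_1c_L\norm{\Err}_{L^p}<\infty\,.
\end{equation}
Thus all expectations below are finite, and
\begin{align}
  \tZ\,\Epost
  &=\tZ\ln(Z/\tZ)+\E\bigl[e^{-\tPhi}(\Phi-\tPhi)\bigr]
    &&\text{(by \eqref{eq:KL})}\notag\\
  &\le\E\bigl[e^{-\Phi}-e^{-\tPhi}+e^{-\tPhi}(\Phi-\tPhi)\bigr]
    &&(\ln x\le x-1)\label{eq:key}\\
  &=\E\Bigl[\int_{\tPhi}^{\Phi}\bigl(e^{-\tPhi}-e^{-t}\bigr)\dd t\Bigr]\le\E|\Phi-\tPhi|\,.
    &&\bigl(e^{-\tPhi},e^{-t}\in[0,1]\bigr)\notag
\end{align}
Dividing by $\tZ=c_2(1)^{-1}$ and using \eqref{eq:CS} proves \eqref{eq:main}.
\end{proof}

\begin{remark}
Theorem~1 of~\cite{Cao} additionally assumes a growth bound on $\tG$ and the mutual absolute continuity of the three measures. The first is not needed and the second is automatic. Theorem~\ref{thm:main} thus contains both the version in the body of~\cite{Cao} and the version in its Appendix~A. The constant $c_1$ is positive unless $\G+\tG=2\ys$ almost everywhere, in which case $\mu=\tmu$ and both sides of \eqref{eq:main} vanish.
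\end{remark}

\subsection{Comparison with the earlier proofs}

The earlier proofs are also elementary, and they share with ours the identity \eqref{eq:KL} and an estimate like \eqref{eq:CS}. Between these two steps, the proofs in~\cite{Cao,Sprungk} make three estimates:
\begin{enumerate}
  \item the term $\ln(Z/\tZ)$ is bounded in terms of $|Z-\tZ|$;
  \item the difference $|Z-\tZ|$ is bounded by a norm of $\Phi-\tPhi$;
  \item the likelihood term is separately bounded by a norm of $\Phi-\tPhi$.
\end{enumerate}
To reach the constant in \eqref{eq:original}, the third estimate needs H\"older's inequality with the exponents $p/2$ and $q$, and hence an $L^{p/2}$ bound on $\Phi-\tPhi$. The proof in~\cite{Cao} also includes a quantitative lower bound on $\tZ$ through the Jensen, H\"older, and Minkowski inequalities.

The proof above never estimates $|Z-\tZ|$ or the likelihood term on its own, and it uses neither the conjugate exponents nor a quantitative lower bound on $\tZ$. The exponent $p$ enters only through $\norm{\cdot}_{L^2}\le\norm{\cdot}_{L^p}$, so $p=\infty$ needs no separate treatment.

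The reason for the saving can be read from \eqref{eq:key}. The term $e^{-\Phi}-e^{-\tPhi}$ is positive only where $\Phi<\tPhi$, and the term $e^{-\tPhi}(\Phi-\tPhi)$ is positive only where $\Phi>\tPhi$. Taking absolute values counts each parameter value twice, and $c_3(p)$ is the cost of the second count. The constant in \eqref{eq:original} exceeds that in \eqref{eq:main} by the factor $1+\norm{e^{-\tPhi}}_{L^q}\in(1,2]$.

\section{A quadratic bound on the posterior error}\label{sec:quadratic}

The two terms in \eqref{eq:key} also cancel to first order in $\Phi-\tPhi$. To make use of this, we replace the last step of the proof by the scalar inequality
\begin{equation}\label{eq:scalar}
  h(a,b)\coloneqq\int_a^b\bigl(e^{-a}-e^{-t}\bigr)\dd t\le\bigl(\sqrt{a}-\sqrt{b}\bigr)^2\,,\qquad a,b\ge0\,,
\end{equation}
which is proved in the appendix.

\begin{proposition}[Quadratic dependence on the surrogate error]\label{prop:quadratic}
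Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:quadratic}
  \Epost\le\tfrac12\,c_2(1)\,\E\norm{\G-\tG}^2_{\CNi}
  \le\tfrac12\,c_2(1)\,c_L^2\,\norm{\CNi}_2\,\norm{\Err}_{L^2}^2\,,
\end{equation}
where $\norm{\CNi}_2$ is the spectral norm.
\end{proposition}

\begin{proof}
By \eqref{eq:key}, \eqref{eq:scalar}, and the reverse triangle inequality,
\[
  \tZ\,\Epost\le\E\bigl[h(\tPhi,\Phi)\bigr]
  \le\tfrac12\E\Bigl[\bigl(\norm{\ys-\G}_{\CNi}-\norm{\ys-\tG}_{\CNi}\bigr)^2\Bigr]
  \le\tfrac12\E\norm{\G-\tG}^2_{\CNi}\,.
\]
The second inequality in \eqref{eq:quadratic} follows from \eqref{eq:hyp}.
\end{proof}

\section{An example showing sharpness}\label{sec:example}

We show that neither \eqref{eq:main} nor \eqref{eq:quadratic} remains true if its right-hand side is multiplied by a fixed factor smaller than one.

Take $\mathcal{M}=\mathcal{U}=\R$, $n_y=1$, $\CN=1$, and $\ys=0$. Let $\B$ be the identity, so that $c_B=c_L=1$. Let the prior give mass $\theta\in(0,1)$ to a point $m_1$ and mass $1-\theta$ to another point $m_2$. For $s,t\ge0$, set
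\[
  \F(m_1)=t\,,\qquad\tF(m_1)=0\,,\qquad\F(m_2)=\tF(m_2)=s\,.
\]
The same construction works along one-dimensional subspaces of infinite-dimensional spaces. Here $\tZ=\theta+(1-\theta)e^{-s^2/2}$ does not depend on $t$, and $(1-\theta)e^{-s^2/2}\le Z\le1$. As $t\to\infty$ with $\theta$ and $s$ fixed,
\[
  \Epost=\frac{\theta t^2}{2\tZ}+O(1)\,,\qquad
  c_1=\tfrac12\theta^{1/p}t+O(1)\,,\qquad
  \norm{\Err}_{L^p}=\theta^{1/p}t\,,
\]
where $1/\infty=0$. Consequently,
\[
  \frac{\Epost}{c_1c_2(1)c_L\norm{\Err}_{L^p}}\longrightarrow\theta^{1-2/p}\,,\qquad
  \frac{\Epost}{\frac12c_2(1)\norm{\Err}_{L^2}^2}\longrightarrow1\,.
\]
The second limit shows that \eqref{eq:quadratic} is sharp. Letting $\theta\to1$ in the first shows that \eqref{eq:main} is sharp for every $p\in[2,\infty]$. For $p=2$, both limits equal one for all $\theta$ and $s$. Since $\tZ$ can be given any value in $(0,1]$, both bounds are then sharp at every value of $c_2(1)$.

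\section{Conclusion and Outlook}\label{sec:conclusion}

The \textit{a priori} bound of~\cite{Cao} follows from a single chain of inequalities once the two terms of the KL divergence are kept together. The shorter proof also gives the optimal constant. The example confirms that the factor $c_2(1)=1/\tZ$ cannot be avoided in general, which supports the conclusion of~\cite{Cao} that a posterior can be very sensitive to a surrogate trained over the prior.

The chain containing \eqref{eq:key} uses only that the potentials are finite and nonnegative with an integrable difference. It therefore gives $\Epost\le\E|\Phi-\tPhi|/\tZ$ for any positive bounded noise density, after that density is divided by its supremum. Extending Theorem~\ref{thm:main} to such a noise model requires only a substitute for \eqref{eq:CS}.

\appendix

\section{The proof of the scalar inequality}

We prove \eqref{eq:scalar}, which is used only in Proposition~\ref{prop:quadratic}.

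Suppose first that $b\le a$. For $t>b$ we have $t-b\le2t(1-\sqrt{b/t})$ and $2te^{-t}\le1$. Integration by parts gives
\[
  h(a,b)=\int_b^a(t-b)e^{-t}\dd t\le\int_b^a\bigl(1-\sqrt{b/t}\bigr)\dd t=\bigl(\sqrt a-\sqrt b\bigr)^2\,.
\]

Suppose next that $b>a$, and put $d=b-a$ and $D=1+d$. The inequality $e^x\ge1+x+x^2/2$ for $x\ge0$, applied at $x=d$ and at $x=a$, gives
\[
  h(a,b)=e^{-a}\bigl(d-1+e^{-d}\bigr)
  \le e^{-a}\Bigl(D-2+\frac{2}{1+D^2}\Bigr)
  =\frac{e^{-a}Dd^2}{1+D^2}
  \le\frac{Dd^2}{(1+a+a^2/2)(1+D^2)}\,.
\]
Expanding both sides verifies the identity
\[
  (1+a+a^2/2)(1+D^2)=D\bigl(\sqrt a+\sqrt b\bigr)^2+D\bigl(1-\sqrt{ab}\bigr)^2+\tfrac12(1-ad)^2+\tfrac12\,.
\]
The last denominator is therefore at least $D(\sqrt a+\sqrt b)^2$, and so
\[
  h(a,b)\le\frac{(b-a)^2}{(\sqrt a+\sqrt b)^2}=\bigl(\sqrt a-\sqrt b\bigr)^2\,.
\]
This proves \eqref{eq:scalar}.\qed

\end{document}
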